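# Online Ranking with Top-k Feedback: Minimax Regret for Every Positional Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner ranks $m$ items in each of $T$ rounds. It is scored on the whole list but sees the relevances of only the first $k$ items. Chaudhuri and Tewari gave an $O(T^{2/3})$ regret bound for this game, and Zhang and Tewari found the exponent of $T$ for pairwise loss, DCG and Precision@$n$. We treat every measure that weights relevance by a nonincreasing function of position. For all weights and all $m,k,T$, we give an explicit rate and an algorithm attaining it that never enumerates rankings. Against adaptive adversaries, the rate is the minimax regret up to universal constants. Against oblivious adversaries, it is always optimal within a factor $O(\log m)$, and we show optimality within constants for truncated DCG, rank-biased precision and power-law discounts with exponent other than one. Every exponent of $T$ between $1/2$ and $2/3$ occurs over a polynomially long range of horizons.

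**Keywords:** Learning to Rank, Online Learning, Partial Monitoring, Minimax Regret

## 1 Introduction

A ranking system improves by collecting relevance judgments, and it can seldom collect many per user. Chaudhuri and Tewari (2017) modeled this by *top-$k$ feedback*: the whole list determines the score, but only its first $k$ items are judged. To learn about any other item, the system must move it to the top. The cost and benefit of that move depend on the ranking measure, as two examples show.

**Truncated lists:** A search page shows $n$ results and is scored by DCG cut off at $n$. Exploration should become cheap as $k$ approaches $n$.

**Impatient users:** Under rank-biased precision (Moffat and Zobel, 2008), attention decays geometrically. Exploration should become cheap once $k$ exceeds the typical browsing depth.

**Existing results:** Chaudhuri and Tewari (2017) obtained $O(T^{2/3})$ regret against an oblivious adversary by blocking. For pairwise loss their bound is $O(m^{8/3}k^{-1/3}T^{2/3})$. Zhang and Tewari (2023), the closest later work, applied the classification of partial monitoring games (Bartók et al., 2014). For fixed $m$ and strictly monotone weights, they proved the rate $\Theta(T^{2/3})$ for $k\le m-2$ and $\Theta(\sqrt T)$ otherwise. They also proved $\Theta(\sqrt T)$ for Precision@$n$. These rates hide the dependence on $m$, $k$ and the weights. The general bounds of Di Gennaro et al. (2025) reflect the structure of a game, but their algorithm keeps a weight for each action, and here there are $m!$ actions.

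**Our contributions:** We give one formula for all positional measures, attain it with an algorithm, and prove a matching lower bound against adaptive adversaries. The upper bound also holds in the original oblivious model. There our lower bound matches it for several standard families, including both examples above, and leaves a factor $O(\log m)$ for general weights.

We borrow the following ideas.

- Learning over doubly stochastic matrices follows Helmbold and Warmuth (2009).
- Square-root regularizers for combinatorial problems come from Audibert et al. (2014), and their combination with entropy from Zimmert et al. (2019).
- Shifted importance-weighted estimates appear in Zimmert and Lattimore (2019).
- Choosing exploration by optimization, and analyzing it by the minimax theorem, follows Lattimore and Szepesvári (2020).
- Our oblivious lower bound uses the change of measure of Auer et al. (2002). An adaptive adversary that withdraws a signal from a heavily sampled item appears in Bacchiocchi et al. (2026).

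Section 2 presents the results and the algorithm. Section 3 lists open questions.

## 2 Online Ranking with Restricted Feedback: Positional Measures

Appendix A proves the lower bounds, Appendix B the upper bound, and Appendix C the corollaries.

### 2.1 Notation and Preliminaries

The items are $[m]=\{1,\dots,m\}$ with $m\ge2$, and a ranking $\sigma$ puts item $\sigma(j)$ in position $j$. In round $t$ the adversary chooses $R_t\in[0,1]^m$ and the learner simultaneously chooses $\sigma_t$. The learner gains $G(\sigma_t,R_t)$ and sees only $R_t(\sigma_t(1)),\dots,R_t(\sigma_t(k))$. Its regret is
$$\max_\sigma\ \mathbb E\sum_{t=1}^T\big[G(\sigma,R_t)-G(\sigma_t,R_t)\big].$$

An *oblivious* adversary fixes the sequence in advance, which gives the regret studied by Chaudhuri and Tewari. An *adaptive* adversary may use $\sigma_1,\dots,\sigma_{t-1}$, which gives the usual pseudo-regret. The two minimax regrets satisfy $\mathrm{Reg}^{\rm ob}\le\mathrm{Reg}^{\rm ad}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise.

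### 2.2 Ranking Measures

A *positional measure* is
$$G(\sigma,R)=\sum_{j=1}^m w_jR(\sigma(j)),\qquad w_1\ge\dots\ge w_m,\quad w_1>w_m .$$
DCG has $w_j=1/\log_2(1+j)$, with graded gains rescaled to $[0,1]$. Precision@$n$ has $w_j=\mathbf 1(j\le n)$. For binary relevance, pairwise loss has the same regret as $w_j=m-j$ (Ailon, 2014).

**Definition 1:** For a *cut* $n\in[m-1]$, put $d_n=w_n-w_{n+1}$, $\nu_n=\min(n,m-n)$ and $\lambda_n=\log(em/\nu_n)$. The *depth* of position $j$ is $u_j=w_k-w_j$. The *width* of the tail after position $a\in\{0,\dots,m\}$ is
$$W_a=\min_c\sum_{j>a}|u_j-c|=\sum_{n>a}d_n\min(n-a,m-n).$$
The minimum is attained at a median $c_a$ of $u_{a+1},\dots,u_m$, and $W_a$ is nonincreasing in $a$.

**Definition 2:** For $0\le\ell\le k\le p\le m$, put
$$\Gamma(\ell)=\sum_{j=k-\ell+1}^k(w_j-w_k),\qquad V_p=\sum_{a=k}^{p-1}d_a(m-a)W_a^2 .$$
Also put $V=V_m$, $U=\sum_{n\ge k}d_n(m-n)$ and $F=\sum_nd_n\nu_n\min\{T,\sqrt{T\lambda_n}\}$.

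### 2.3 Minimax Regret Bound

Our rate is $\rho=\rho_1+\rho_2+\rho_3$, where
$$\rho_1=\sum_{n=1}^{m-1}d_n\nu_n\min\Big\{T,\sqrt{T\big(m/k+\log(m/\nu_n)\big)}\Big\},$$
$$\rho_2=\min\Big\{TW_k,\ \min_{\ell\in[k]}\Big[T\,\Gamma(\ell)+W_k\sqrt{T(m-k)/\ell}\Big]\Big\},$$
$$\rho_3=\min_{k\le p\le m}\Big[TW_p+V_p^{1/3}T^{2/3}\Big].$$

**Theorem 1.** *For every positional measure, every $k\in[m]$ and every $T\ge1$,*
$$\mathrm{Reg}^{\rm ad}\asymp\rho\qquad\text{and}\qquad \frac{\rho}{\log m}\lesssim\mathrm{Reg}^{\rm ob}\lesssim\rho .$$
*The lower bounds use only binary relevances.*

**Discussion:** The term $\rho_1$ is the cost of learning from $k$ judgments per round. The term $\rho_2$ is the cost of vacating $\ell$ judged positions to make room for exploration. The term $\rho_3$ is the cost of lifting items from below. The minimum over $p$ lets the learner ignore a tail that is not worth learning in $T$ rounds.

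The oblivious lower bound has a sharper form.

**Definition 3:** Fix $a$. For each $\nu\in\{1,2,4,\dots\}$, form two *windows* of cuts:
$$\{n:\nu\le n-a<2\nu,\ n-a\le m-n\},\qquad \{n:\nu\le m-n<2\nu,\ m-n<n-a\}.$$
Let $W_a^\circ$ be the largest contribution of one window to the sum over cuts that defines $W_a$. Then $W_a/(2\log_2m)\le W_a^\circ\le W_a$.

**Theorem 2.** *With $0/0=0$,*
$$\mathrm{Reg}^{\rm ob}\gtrsim F+W_0^\circ\min\{T,\sqrt{Tm/k}\}+\frac{W_k^\circ}{W_k}\rho_2+\max_{k\le a<m}\min\Big\{TW_a^\circ,\big(u_{a+1}(m-a)(W_a^\circ)^2\big)^{1/3}T^{2/3}\Big\}.$$

### 2.4 Algorithm for Obtaining Minimax Regret

The algorithm follows a regularized leader over doubly stochastic matrices. It then adjusts the leader so that uncertain items are judged often enough. It has one parameter $\ell\in[k]$.

#### 2.4.1 The Regularizer

For a doubly stochastic $X$, let $P_i$ be a random position whose law is row $i$. Put $Z_i=u_{P_i}$ and $x_{in}=\mathbb P(P_i\le n)$. The *uncertainty* of item $i$ is
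$$\varphi_i=\sum_nd_nx_{in}(1-x_{in})=\tfrac12\mathbb E|Z_i-Z_i'|,$$
where $Z_i'$ is an independent copy. Hence, for every $c$,
$$\varphi_i\le\mathbb E|Z_i-c|,\qquad \sum_ix_{in}(1-x_{in})\le\nu_n,\qquad\sum_i\varphi_i\le W_0.\tag{1}$$
With $g_1(x)=x(1-x)(1+x)$ and $g_2(x)=x(1-x)(2-x)$, define the concave function
$$H_i=\Big(\sum_nd_ng_1(x_{in})\Big)^{1/2}+\Big(\sum_nd_ng_2(x_{in})\Big)^{1/2}\le\sqrt{6\varphi_i}.$$

For $v\ge0$ put
$$a(v)=\#\{j:u_j\le v\},\quad N(v)=m-a(v),\quad W(v)=W_{a(v)},\quad U(v)=\int_v^\infty N .$$
Then $U(0)=U$ and $V=\int_0^\infty NW^2$. Let $b=(V/T)^{1/3}$ and $k'=\lceil k/2\rceil$.

A *level* is an integer power of two $s\ge b/k$ with $W(s)>0$. There are none if $V=0$. Let $s^*$ be the least level with $U(4s^*)<U/2$, or $\infty$ if there is no such level. Put $\widehat W(s)=W(\min(s,s^*))$.

**Definition 4:** A *gauge* consists of a set $A$ of positions, numbers $f_j\ge0$ for $j\in A$, and a coefficient $\kappa$. Write $y_i=\sum_{j\in A}X_{ij}$ and $e_i=\sum_{j\in A}X_{ij}f_j$. The gauge *covers* item $i$ if $y_i\ge1/2$ and $\varphi_i\le4e_i$. We use the following gauges, omitting those with empty $A$.

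| Type | $A$ | $f_j$ | $\kappa$ |
|---|---|---|---|
| I | $[m]$ | $\lvert u_j-c_0\rvert$ | $\sqrt{TW_0/k}$ |
| II, for each $s\in\frac{4W_0}k\{1,2,4,\dots\}$ | $\{j:w_{k'}-w_j\ge s\}$ | $s$ | $\sqrt{Ts}$ |
| III | $\{j:j>k\}$ | $\lvert u_j-c_k\rvert$ | $\sqrt{TW_k/\ell}$ |
| IV, for each level $s$ | $\{j:u_j>s\}$ | $\lvert u_j-c_{a(s)}\rvert$ | $sN(s)^{1/2}\widehat W(s)^{3/2}/b^2$ |

With $\mathrm{ent}$ the binary entropy in nats, the regularizer is
$$\Psi(X)=129\sum_{n:\lambda_n\le T}d_n\sqrt{T/\lambda_n}\sum_i\mathrm{ent}(x_{in})+\sum_{\text{gauges}}\kappa\sum_i\min\{H_i,8\sqrt{y_ie_i}\}.$$
It is continuous, nonnegative and concave.

#### 2.4.2 Exploration

Put $\mathrm{Up}_i(\tau)=\mathbb E(\tau-Z_i)_+$ and $\mathrm{Down}_i(\tau)=\mathbb E(Z_i-\tau)_+$. Let $\mu_i$ be the least $n$ with $x_{in}\ge1/2$, and define
$$v_i=\max\{4W_0/k,\ w_{k'}-w_{\mu_i}\},\qquad r_i=\tfrac1{64}\min\{1,\varphi_i/v_i\}.$$
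For $a\ge k$, the items *buried* below $a$ are
$$D_a=\{i:x_{ia}\le8r_i,\ \mathrm{Up}_i(0)\le\varphi_i/4\}.$$
These sets shrink as $a$ grows. Next put
$$q_i(v)=\mathbb P(Z_i\le v)\,\mathbb P(Z_i>v),\qquad g(v)=\sum_iq_i(v),\qquad\Phi(v)=\int_v^\infty g .$$

A level $s$ is *tight* if $\Phi(4s)\le2W(s)$. Assign item $i$ to the largest tight level $s$ with $i\in D_{a(s)}$, if one exists. Let $B_s$ be the set of items assigned to $s$, and let $M_s=\sum_{i\in B_s}\varphi_i$. The target rate of item $i$ is
$$o_i=\min\Big\{r_i,\quad\frac{\ell\varphi_i}{3W_k}\ \text{ if }i\in D_k,\quad\frac{b\varphi_i}{sM_s}\ \text{ if }i\in B_s\Big\}.\tag{2}$$

**Algorithm 1.** In each round $t$:

1. Let $X^t$ maximize $\Psi+\sum_{t'<t}\widehat G_{t'}$ over doubly stochastic matrices. Compute (2) at $X^t$.
2. Find a doubly stochastic $Y$ minimizing $\sum_i\big((X^tw)_i-(Yw)_i\big)_+$ subject to $\omega_i:=\sum_{j\le k}Y_{ij}\ge o_i/2$ for all $i$.
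3. Draw $\sigma_t$ with position marginals $Y$. Let $I_i$ indicate that item $i$ is judged.
4. Form the linear function
$$\widehat G_t(X)=\sum_{i,n}d_nx_{in}\Big[1-x^t_{in}+\frac{I_i}{\omega_i}\big(R_t(i)-1+x^t_{in}\big)\Big].$$

A round needs a concave maximization and a linear program, each in $O(m^2)$ variables, and a Birkhoff–von Neumann decomposition. We analyze exact solutions of these programs.

**Lemma 3.** *The program in step 2 is feasible and has value at most $\Gamma(\ell)+8b$.*

**Lemma 4.** *Summing over levels, $\sum_ssN(s)\widehat W(s)^2\le18V$ and $\sum_sM_s/\widehat W(s)\le19$.*

**Theorem 5.** *Against any adaptive adversary, the regret of Algorithm 1 is*
$$\lesssim F+W_0\sqrt{Tm/k}+T\,\Gamma(\ell)+W_k\sqrt{T(m-k)/\ell}+V^{1/3}T^{2/3}.$$

The upper bound in Theorem 1 follows by running Algorithm 1 after flattening a tail of $w$.

### 2.5 Regret Bounds for Particular Measures

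**Corollary 6.** *Fix $w$ and $k$. Against either adversary, the minimax regret grows as $T^{2/3}$ if $w_k,\dots,w_m$ take at least three distinct values, and as $\sqrt T$ otherwise.*

**Corollary 7.** *Let $k\le m/8$ and $T\ge m$. Against either adversary, the minimax regret is $\asymp C_1\sqrt T+C_2T^{2/3}$, with the coefficients below. In the last two rows the hidden constants depend on $\alpha$.*

| Measure | $C_1$ | $C_2$ |
|---|---|---|
| DCG@$n$, $k<n\le m/2$ | $\frac n{\log n}\sqrt{\frac mk+\log\frac mn}$ | $\big(m(w_k-w_n)\big)^{1/3}\big(\frac{n-k}{\log n}\big)^{2/3}$ |
| $w_j=e^{-j/L}$, $1\le L\le m/8$ | $L\sqrt{\frac mk+\log\frac mL}$ | $e^{-k/L}m^{1/3}L^{2/3}$ |
| $w_j=j^{-\alpha}$, $0<\alpha<1$ | $m^{1-\alpha}\sqrt{m/k}$ | $k^{-\alpha/3}m^{1-2\alpha/3}$ |
| $w_j=j^{-\alpha}$, $\alpha>1$ | $\sqrt{\frac mk+\log m}$ | $k^{2/3-\alpha}m^{1/3}$ |

**Corollary 8.** *Let $\beta>0$ and $m=4k$. Put $w_j=1+((k-j)_+/k)^\beta$ for $j\le2k$, and $w_j=0$ otherwise. For $1\le T\le m^{3+2\beta}$, both minimax regrets are $\asymp mT^{(2+\beta)/(3+2\beta)}$, with constants depending only on $\beta$.*

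For comparison with the blocking bound, Theorem 5 gives $O(m^{5/2}\sqrt{T/k}+m^2T^{2/3})$ for pairwise loss.

## 3 Conclusion and Future Directions

We determined the minimax regret of every positional measure under top-$k$ feedback. The answer is exact up to universal constants for adaptive adversaries, and up to $O(\log m)$ for oblivious ones. Some questions remain open.

- Is the logarithmic gap real? The discount $w_j=1/j$ is the first case to settle, since all its scales contribute equally to $W_0$.
- Can the rate $\rho$ be attained in $O(m\log m)$ time per round?
- What replaces $\rho$ when the items come with contexts?

## Appendix A. Lower Bounds

We draw an adversary and a comparator at random before play and bound the average regret. Some realization then forces at least that regret.

### A.1 One Phase

A *phase at $a$* lasts $T'$ rounds and has a parameter $\Delta\in(0,1/4]$. A given set of $a$ *leaders* has relevance 1 throughout. The other $N=m-a\ge2$ items form the tail. Let $\ell_t$ be the number of tail items judged in round $t$ of the phase, and put $O=\mathbb E\sum_{t<T'}\ell_t$.

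Let $\bar w$ be the mean of $w_{a+1},\dots,w_m$, and put $S_a(n)=\sum_{j=a+1}^{a+n}(w_j-\bar w)$. This function is concave, vanishes at $0$ and $N$, and has maximum $\frac12\sum_{j>a}|w_j-\bar w|\ge W_a/2$.

**Lemma 9.** *For each $n\in[N-1]$ there is an adaptive phase with $S=S_a(n)$, and there is an oblivious phase with $S=W_a^\circ$, whose expected regret is at least:*

1. *$T'\Delta S/64$, if $O\le N/(256\Delta^2)$;*
2. *$\frac14\mathbb E\sum_t\big(\Gamma(\ell_t)+u_{a+1}\ell_t\big)$, if $a\ge k$.*

*Proof.* Let $L_t\ge0$ be $w_1+\dots+w_a$ minus the weight that $\sigma_t$ gives the leaders. Each tail item in a position $j\le a$ displaces a leader beyond $a$, at a cost of at least $w_j-w_{a+1}$. So $L_t\ge\Gamma(\ell_t)+u_{a+1}\ell_t$ when $a\ge k$.

It therefore suffices to bound the expected regret of each round below by $\mathbb EL_t/4$ plus a nonnegative term, which is at least $\Delta S/64$ under the hypothesis of part 1. Let $O_i$ be the contribution of item $i$ to $O$.

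*Adaptive phase.* Give tail items independent marks $\xi_i\sim\mathrm{Ber}(\pi)$, where $\pi=n/N$, and put $q=\pi(1-\pi)$. The comparator ranks the leaders first. It then promotes $n$ tail items, chosen uniformly among the $n$-sets with the most marks. The promoted items and the remaining items are each ordered uniformly at random.

Let $\pi_{ti}$ be the posterior mean of $\xi_i$ given the learner's history. Call $i$ *live* if $|\pi_{ti}-\pi|\le q/2$. Tail relevances are independent bits, with mean $\frac12+\Delta(\xi_i-\pi_{ti})$ for live items and $\frac12$ otherwise. The likelihood factors over items, so the marks remain independent given the history.

Given the history, every tail relevance has mean $\frac12$. The expected regret of a round is thus $\mathbb EL_t/2$ plus the comparator's expected gain from the centered tail relevances $R_t(i)-\frac12$.

Let $\gamma$ be the mean weight of the promoted positions minus that of the remaining positions, so that $S=\gamma Nq$. If $K$ other items are marked, marking $i$ raises its chance of promotion by
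$$\delta_i=\min\Big\{\frac n{K+1},\frac{N-n}{N-K}\Big\}.$$
We have $\mathbb E\delta_i^{-1}\le\frac{n+1}n+\frac{N-n+1}{N-n}\le4$. By conditional independence and then Cauchy–Schwarz, the comparator's gain is
$$\gamma\Delta\sum_i\mathbb E\big[\mathbf 1(i\text{ live})\,\pi_{ti}(1-\pi_{ti})\,\delta_i\big]\ge\frac{\gamma\Delta q}8\sum_i\mathbb P(i\text{ live})^2 .$$

The martingale $\pi_{ti}$ moves only when $i$ is live and judged, and then by $2\Delta\pi_{ti}(1-\pi_{ti})\le3\Delta q$. Chebyshev's inequality gives $\mathbb P(i\text{ not live})\le36\Delta^2O_i$. Under the hypothesis of part 1, the average of $\mathbb P(i\text{ live})$ exceeds $1/2$, so the gain is at least $\Delta S/32$.

*Oblivious phase.* Take a nonempty window attaining $W_a^\circ$, with scale $\nu$. Mark tail items independently with probability $\pi=\nu/(4N)$. Their relevances are independent bits with mean $\frac12+\Delta\xi_i$ for a window of the first kind, and $\frac12-\Delta\xi_i$ for the second. The comparator sorts the means.

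The mean vector is a constant, plus at least $\frac14$ times the indicator of the leaders, plus $\Delta$ times the indicator of a set of *good* items. The good items are the leaders and the tail items with the larger mean. So the regret of a round, given the marks and $\sigma_t$, is at least $L_t/4+\Delta\sum_nd_n\mathrm{def}_n$. Here $\mathrm{def}_n\ge0$ is the learner's shortfall of good items in the first $n$ positions.

Take $n$ in the window and put $n'=\min(n-a,m-n)\le N/2$. Let $K$ be the number of marks. Let $A$ be the learner's first $n'$ tail items for the first kind of window, and its tail items in the last $n'$ positions for the second. Then
$$\mathrm{def}_n\ge\min(n',K)-\sum_{i\in A}\xi_i .$$
Markov's inequality gives $\mathbb E\min(n',K)\ge\mathbb E[K\mathbf 1(K\le\nu)]=N\pi\,\mathbb P(\mathrm{Bin}(N-1,\pi)<\nu)\ge3\nu/16$.

Compare the laws of the learner's history given $\xi_i=0$ and given $\xi_i=1$. By convexity over the other marks and the chain rule, their divergence is at most $4\Delta^2O_i/(1-\pi)\le8\Delta^2O_i$. Pinsker's inequality and the hypothesis of part 1 give
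$$\mathbb E\sum_{i\in A}\xi_i\le\pi\sum_i\big(\mathbb P(i\in A)+2\Delta\sqrt{O_i}\big)\le\frac\nu8+2\pi\Delta\sqrt{NO}\le\frac{5\nu}{32}.$$
Hence $\mathbb E\,\mathrm{def}_n\ge\nu/32\ge n'/64$. Summing over the window finishes the proof. ∎

### A.2 Proof of Theorem 2 and the Lower Bounds in Theorem 1

**The term $F$.** Let all relevances be independent fair bits. The expected regret is $\sum_nd_nE_n$, where $E_n$ is the expected sum of the $n$ largest centered item totals. By symmetry $E_n=E_{\nu_n}$.

Put $h=\min\{T,\lfloor\log_2(m/\nu_n)\rfloor\}$ and form $\nu_n$ disjoint groups of $2^h$ items. In each group run a knockout tournament, deciding each of its $h$ stages on a fresh block of $\lfloor T/h\rfloor$ rounds. The winner gains $\gtrsim\sqrt{T/h}$ per block in expectation. So $E_n\gtrsim\nu_n\sqrt{hT}$, and the regret is $\gtrsim F$.

**The term $\rho_1$.** Use one phase at $a=0$ with $\Delta=\min\{1/4,\sqrt{m/(256kT)}\}$. Since $O\le kT$, part 1 gives regret $\gtrsim S\min\{T,\sqrt{Tm/k}\}$. We may take $S\ge W_0/2$ in the adaptive case and $S=W_0^\circ$ in the oblivious case. Finally, $\rho_1\le F+W_0\min\{T,\sqrt{Tm/k}\}$.

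**The term $\rho_2$.** Suppose $y=\rho_2/(2T)>0$. Let $\ell\in[k]$ be largest with $\Gamma(\ell)\le y$; it exists because $\Gamma(1)=0$. The definition of $\rho_2$ gives $y\le W_k$ and $(m-k)W_k^2\ge\ell y^2T$.

Use one phase at $k$ with $\Delta=y/(32W_k)$. If part 1 applies, the regret is $\gtrsim TyS/W_k$. Otherwise $O>4\ell T$, so $\ell<k$. Part 2 and the convexity of $\Gamma$ then give regret at least $T\,\Gamma(\ell+1)/4>Ty/4$.

**The last term of Theorem 2.** Fix $a$ for which this term is positive, and write it as $Ty$. Use one oblivious phase at $a$ with $\Delta=y/(4W_a^\circ)$. Either part 1 gives $Ty/256$, or part 2 gives $u_{a+1}(m-a)/(1024\Delta^2)\ge Ty/64$. This completes Theorem 2.

**The term $\rho_3$.** Suppose $y=\rho_3/(2T)>0$, and let $p\ge k$ be least with $W_p\le y$. Then $V_p\ge y^3T$.

Put $\Lambda_a=u_{a+1}(m-a)W_a^2$. Group the indices $k\le a<p$ into classes by the value of $\lfloor\log_2((m-a)W_a)\rfloor$. Within a class, both $(m-a)W_a$ and $W_a$ vary by a factor of at most 2. So a class with last index $a$ contributes at most $4\Lambda_a$ to $V_p$.

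*Adaptive adversary.* Keep the classes in the best residue modulo 4. Their last indices $a_1<\dots<a_J$ satisfy $\sum_j\Lambda_{a_j}\ge y^3T/16$. Set $a_{J+1}=m-1$. Consecutive indices $a<a'$ then satisfy $(m-a')W_{a'}\le(m-a)W_a/8$.

We claim that $S_a(n)\ge W_a/4$ for some $n\le a'-a$. If $m-a'\le(m-a)/2$, this follows from the concavity of $S_a$. Otherwise $W_{a'}\le W_a/4$. Let $c$ be the mean weight after position $a'$. Then $\sum_{j>a'}|w_j-c|\le2W_{a'}$, so
$$S_a(a'-a)=\frac{m-a'}{m-a}\sum_{a<j\le a'}(w_j-c)\ge\frac{W_a-2W_{a'}}2\ge\frac{W_a}4 .$$

Run adaptive phases at $a_1,a_2,\dots$ in order. The phase at $a$ uses this $n$, fresh marks, $\Delta=y/(4W_a)$ and length $\lceil\Lambda_a/y^3\rceil$. Stop at time $T$, or pad with zero relevances. The phases fill at least $T/16$ rounds.

One comparator serves all phases. Before the phase at $a_j$, fill its positions up to $a_j$ with uniformly random unplaced items, and let the first $a_j$ items be the leaders. The promoted items take the next $n\le a_{j+1}-a_j$ positions. Later marks are fresh and exchangeable, so the remaining items end up in uniformly random order, as Lemma 9 requires.

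Condition on the past and consider a phase of actual length $T'$. If part 1 applies, its regret is at least $T'y/1024$. Otherwise $O>0$, so $2\le T'\le2\Lambda_a/y^3$, and part 2 gives $\Lambda_a/(64y^2)\ge T'y/128$. The total is $\gtrsim\rho_3$.

*Oblivious adversary.* Let $a^\circ$ be the first index at which the partial sums of $\sum_{a=k}^{p-1}d_a(m-a)$ reach half the total. Since $W_a$ is nonincreasing, $V_p\le2V_{a^\circ+1}$. For $k\le a<a^\circ$ we have $U\ge W_a\ge\sum_{n>a}d_n\ge U/(2m)$.

The indices up to $a^\circ$ therefore meet $O(\log m)$ classes. So some $a\in[k,p)$ has $\Lambda_a\gtrsim y^3T/\log m$. As $W_a^\circ\gtrsim W_a/\log m$ and $W_a>y$, the last term of Theorem 2 is $\gtrsim Ty/\log m$. Its other terms total $\gtrsim(\rho_1+\rho_2)/\log m$. ∎

## Appendix B. Upper Bound

We first check that every $\varphi_i$ is positive at $X^t$. By (1), the type I term of $\Psi$ equals $\kappa\sum_iH_i$. If $\varphi_i=0$, this term has derivative $+\infty$ toward the uniform matrix. The other terms are finite and concave, so $X^t$ would not be a maximizer.

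Throughout, $z_i=u_{\mu_i}$ and $h=w_{k'}-w_k\ge0$. Then
$$v_i\ge h+z_i,\qquad r_iv_i\le\varphi_i/64,\qquad\sum_ir_i\le k/256.\tag{3}$$
If $x_{ia}\le8r_i$ for some $a\ge k$, then $x_{ia}\le1/8$, so $\mu_i>a$ and $z_i\ge0$.

### B.1 Buried Items

**Lemma 10.** *Let $k\le a<m$ and $e_i=\mathbb E[|Z_i-c_a|\mathbf 1(P_i>a)]$, so that $\sum_ie_i=W_a$. Every $i\in D_a$ satisfies $\varphi_i\le3e_i$ and $c_ar_i\le e_i/8$.*

*Proof.* By (1), $\varphi_i\le e_i+c_ax_{ia}+\mathrm{Up}_i(0)$. Hence $\frac34\varphi_i\le e_i+8c_ar_i$.

If $z_i\ge c_a/2$, then $c_ar_i\le\varphi_i/32$ by (3). So $\varphi_i\le2e_i$, and both claims follow.

If $z_i<c_a/2$, the event $a<P_i\le\mu_i$ has probability at least $3/8$, so $e_i\ge c_a/8$. Then $c_ar_i\le e_i/8$ and $\varphi_i\le8e_i/3$. ∎

Thus gauge III covers $D_k$, and gauge IV at level $s$ covers $D_{a(s)}$. Also, $D_a$ is empty when $W_a=0$.

**Lemma 11.** *Put $\mathcal M(\tau)=\sum_i\min\{\mathrm{Up}_i(\tau),\mathrm{Down}_i(\tau)\}$. If level $s$ is not tight and $2s\le\tau<4s$, then $\tau\sum_{i\in D_{a(s)}}r_i\le\mathcal M(\tau)/2$.*

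*Proof.* Put $a=a(s)$ and $c=c_a>s$, and take $e_i$ from Lemma 10. As in (1), $\int_\tau^\infty q_i\le\mathbb E|\max(Z_i,\tau)-c'|$ for every $c'$.

The choice $c'=\max(c,\tau)$ gives the bound $e_i+cx_{ia}\le e_i+(2c/\tau)\mathrm{Up}_i(\tau)$. The choice $c'=\tau$ gives $\mathrm{Down}_i(\tau)$. Since $4c/\tau\ge1$,
$$2W_a<\Phi(4s)\le\Phi(\tau)\le W_a+(4c/\tau)\mathcal M(\tau).$$
Lemma 10 gives $W_a\ge8c\sum_{i\in D_a}r_i$, and the claim follows. ∎

### B.2 Proof of Lemma 3

Put $\mathrm{Top}(\tau')=\sum_{j\le k}(\tau'+u_j)_+$.

**Lemma 12.** *Let $o\in[0,1]^m$ satisfy $\sum_io_i\le k$, and let $\beta\ge0$. Suppose that for all $\tau,\tau'\ge0$,*
$$\sum_i\max\{(\tau+\tau')o_i-\mathrm{Up}_i(\tau),\,-\mathrm{Down}_i(\tau)\}\le\beta+\mathrm{Top}(\tau').\tag{4}$$
*Then some doubly stochastic $Y$ has $\sum_{j\le k}Y_{ij}\ge o_i$ for all $i$ and $\sum_i((Xw)_i-(Yw)_i)_+\le\beta$.*

*Proof.* By the minimax theorem, it suffices to find, for each $\theta\in[0,1]^m$, a feasible $Y$ with $\langle\theta,Yu-Xu\rangle\le\beta$. Relabel the items so that $\theta$ is nonincreasing. Then $\theta$ is a nonnegative combination of the indicators of the prefixes $[a]$, with total coefficient at most 1. So it suffices to bound the increase in the expected total depth of each prefix by $\beta$.

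Raise $o_1,o_2,\dots$ toward 1, in that order, until the sum is $k$. Now use systematic sampling (Madow, 1949). Lay consecutive intervals of these lengths on $[0,k)$, and select those hit by a uniformly shifted integer grid. Rank the $k$ selected items first and the rest after them, each group in index order. This defines a feasible $Y$.

Fix $a$. If some $o_i$ with $i>a$ was raised, the items of $[a]$ occupy the first $a$ positions, so their depth is minimal. Otherwise, the number of selected items outside $[a]$ has mean $Q=\sum_{i>a}o_i\ge k-a$ and equals $\lfloor Q\rfloor$ or $\lceil Q\rceil$. Let $\Upsilon$ interpolate the partial sums of $u$ linearly. The expected depth of $[a]$ is
$$\Upsilon(k-Q)-\Upsilon(k)+\Upsilon(a+Q).$$

The function $\Upsilon$ is convex, and $\Upsilon(x)=vx-\sum_j(v-u_j)_+$ for any subgradient $v$ at $x$. Choose subgradients $-\tau'\le0$ at $k-Q$ and $\tau\ge0$ at $a+Q$. The expected depth becomes
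$$\tau'Q-\mathrm{Top}(\tau')+\tau(a+Q)-\sum_i\mathrm{Up}_i(\tau).$$
Subtracting $\sum_{i\le a}\mathbb EZ_i$ leaves
$$\sum_{i>a}\big((\tau+\tau')o_i-\mathrm{Up}_i(\tau)\big)-\sum_{i\le a}\mathrm{Down}_i(\tau)-\mathrm{Top}(\tau'),$$
which is at most $\beta$ by (4). ∎

To prove Lemma 3, call item $i$ *hidden* if $x_{ik}\le8r_i$. The matrix $X$ already judges every other item with probability at least $o_i$. We verify (4) with $\beta=\Gamma(\ell)+8b$ for the vector $o'$ that equals (2) on hidden items and is zero elsewhere. Averaging the resulting $Y$ with $X$ then proves the lemma.

Write $\mathrm{Up}_i$ for $\mathrm{Up}_i(\tau)$. The left side of (4) is at most
$$\sum_i(\tau'o_i'-\mathrm{Up}_i/4)_++\sum_i(\tau o_i'-\mathrm{Up}_i/4)_+-\mathcal M(\tau)/2 .$$

*The first sum is at most $\mathrm{Top}(\tau')+\Gamma(\ell)$.* If $\tau'\ge2h$, then $\mathrm{Top}(\tau')\ge k\tau'/4$, and (3) suffices.

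Let $\tau'<2h$. A hidden item outside $D_k$ has $\mathrm{Up}_i>\varphi_i/4\ge16hr_i$, so it contributes nothing. By Lemma 10, the items of $D_k$ contribute at most $\tau'\ell\le\mathrm{Top}(\tau')+\Gamma(\ell)$.

*The second sum is at most $8b+\mathcal M(\tau)/2$.* Assume $\tau>0$. Take the power of two $s$ with $2s\le\tau<4s$, and put $a=a(s)$. A hidden item outside $D_a$ contributes nothing, for one of two reasons.

- If $x_{ia}>8r_i$, then $\mathrm{Up}_i\ge(\tau-s)x_{ia}\ge4\tau r_i$.
- If $\mathrm{Up}_i(0)>\varphi_i/4$, then $\mathrm{Up}_i\ge16z_ir_i$. Also $\mathrm{Up}_i\ge(\tau-z_i)_+/2\ge32(\tau-z_i)_+r_i$. Together these give $\mathrm{Up}_i\ge4\tau r_i$.

It remains to bound $\tau\sum_{i\in D_a}o_i$.

- If $s<b/k$, it is at most $b$ by (3).
- If $W(s)=0$, it is zero.
- If $s$ is a level that is not tight, Lemma 11 bounds it by $\mathcal M(\tau)/2$.
- If $s$ is tight, then $D_a\subseteq\bigcup_{s'\ge s}B_{s'}$, and (2) bounds it by $4s\sum_{s'\ge s}b/s'\le8b$. ∎

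### B.3 Proof of Lemma 4

Since $N$ and $W$ are nonincreasing, $\sum_ssN(s)W(s)^2\le2V$ and $\sum_ssN(s)\le2U$. If $s^*<\infty$, then $U/2<\int_0^{4s^*}N\le4\int_0^{s^*}N$. Hence $UW(s^*)^2\le8V$, which gives the first claim.

For the second claim, Lemma 10 shows that the levels $s\ge s^*$ contribute at most 3. If there is no tight level below $s^*$, we are done. Otherwise let $\bar s$ be the largest one.

For $v\le v'$, we have $g(v)\le N(v)$ and $|g(v)-g(v')|\le N(v)-N(v')$. Therefore
$$g(v)\frac{N(v')}{N(v)}\le\min\{g(v),N(v')\}\le g(v')+\min\{N(v)-N(v'),N(v')\}.$$
Take $0\le v\le4\bar s$ and integrate over $v'>4\bar s$. The last term integrates to at most $W(v)$, by Definition 1. Since $U(4\bar s)\ge U/2$ and $\bar s$ is tight,
$$g(v)\le\frac{2N(v)}U\big(\Phi(4\bar s)+W(v)\big)\le\frac{6N(v)}U\,W(\min(v,\bar s)).$$

An item $i\in B_s$ has $z_i>s$. So (3) gives
$$\int_{-\infty}^sq_i\le\mathrm{Up}_i(s)\le\mathrm{Up}_i(0)+8sr_i\le\varphi_i/2 .$$
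Thus $\varphi_i\le2\int_s^\infty q_i$, and
$$\sum_{s\le\bar s}\frac{M_s}{W(s)}\le2\int_0^\infty\frac{g(v)\,dv}{W(\min(v,\bar s))}\le2(6+2)=16 .\qquad∎$$

### B.4 Curvature

Fix $X$ with all $\varphi_i>0$, and any doubly stochastic $X'$. For a concave function $\psi$, let $\mathrm{Gap}(\psi)\ge0$ be its directional derivative at $X$ along $X'-X$, minus $\psi(X')-\psi(X)$. Put $\delta_{in}=x'_{in}-x_{in}$.

**Lemma 13.** *For $R\in[0,1]$, the quantity $J=\sum_nd_n(R-1+x_{in})\delta_{in}$ satisfies $J\le9\varphi_i^{3/4}\sqrt{\mathrm{Gap}(H_i)}$.*

*Proof.* Drop the index $i$. The quantity $J$ is affine in $R$. The map $x\mapsto1-x$ exchanges $R=0$ with $R=1$, and $g_1$ with $g_2$. So we may take $R=1$. Then $J\le\varphi$, because $\delta_n\le1-x_n$.

For $j=1,2$, let $\phi_j=\sum_nd_ng_j(x_n)\in[\varphi,2\varphi]$, and let $\phi_j'$ be its value at $X'$. Put
$$\dot\phi_j=\sum_nd_ng_j'(x_n)\delta_n,\qquad K_j=\Big(\sqrt{\phi_j'}-\sqrt{\phi_j}\Big)^2+\mathrm{Gap}(\phi_j),\qquad K=K_1+K_2 .$$
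Expanding the square gives
$$\mathrm{Gap}\big(\sqrt{\phi_j}\big)=\frac{K_j}{2\sqrt{\phi_j}},\qquad\dot\phi_j=2\sqrt{\phi_j}\Big(\sqrt{\phi_j'}-\sqrt{\phi_j}\Big)+K_j .$$
Hence $K\le3\sqrt\varphi\,\mathrm{Gap}(H)$ and $|\dot\phi_j|\le3\sqrt{\varphi K}+K$. Since $g_1+g_2=3x(1-x)$, we also have $K\ge3\sum_nd_n\delta_n^2$.

The identity $x=\frac13(g_2'(x)-2g_1'(x))+3x(1-x)$ and Cauchy–Schwarz now give $J\le4\sqrt{\varphi K}+K$. Together with $J\le\varphi$, this yields $J\le5\sqrt{\varphi K}$, which proves the lemma. ∎

### B.5 Proof of Theorem 5

Given the past and $R_t$, the estimate $\widehat G_t(X)$ is unbiased for $\langle R_t,Xw\rangle$, up to a term independent of $X$. By Lemma 3, playing $Y$ in place of $X^t$ costs at most $T\,\Gamma(\ell)+8bT$ in total.

Since $X^t$ is a maximizer, the objective of round $t$ drops by at least $\mathrm{Gap}_t(\Psi)$ from $X^t$ to $X^{t+1}$. Telescoping the maxima and using $\Psi\ge0$ gives, for every comparator $X^*$,
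$$\sum_t\widehat G_t(X^*-X^t)\le\max\Psi+\sum_t\big[\widehat G_t(X^{t+1}-X^t)-\mathrm{Gap}_t(\Psi)\big].\tag{5}$$

**The maximum of $\Psi$.** We have $\sum_i\mathrm{ent}(x_{in})\le m\,\mathrm{ent}(n/m)\le\nu_n\lambda_n$, so the entropy terms total $\lesssim F$. By Cauchy–Schwarz, a gauge contributes at most $8\kappa\sqrt{|A|\,\|f\|_1}$.

Type I therefore contributes $\lesssim W_0\sqrt{Tm/k}$, and type III contributes $\lesssim W_k\sqrt{T(m-k)/\ell}$. By Lemma 4, type IV contributes $\lesssim V/b^2=bT$.

For type II, let $c$ be a median of $w$. Then $w_{k'}-c\le W_0/k'\le2W_0/k$. So $w_{k'}-w_j\le2(c-w_j)$ whenever $w_{k'}-w_j\ge4W_0/k$. It follows that $\sum_ss|A|\le4W_0$, and type II contributes $\lesssim W_0\sqrt T$.

**The sum in (5).** Fix a round, and take $J_i$ from Lemma 13 with $R=R_t(i)$. Then
$$\widehat G_t(X^{t+1}-X^t)=\sum_{i,n}d_n(1-x_{in})\delta_{in}+\sum_i\frac{I_i}{\omega_i}J_i .$$

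The first sum and the items with $o_i=1/64$ together contribute at most $129\sum_{i,n}d_n|\delta_{in}|$. If $\lambda_n>T$, use $\sum_i|\delta_{in}|\le2\nu_n$. Otherwise put $\eta=\sqrt{\lambda_n/T}\le1$ and use
$$|x'-x|\le\mathrm{kl}(x'\|x)/\eta+\eta\,x(1-x).$$
This follows from the variational formula for $\mathrm{kl}$ and $e^z\le1+z+z^2$ for $z\le1$. The $\mathrm{kl}$ terms cancel against the gaps of the entropy terms. By (1), what remains is $\lesssim F/T$.

Charge every other item to one gauge, according to the minimum in (2).

- If $o_i=\varphi_i/(64v_i)$ and $v_i=4W_0/k$, use type I.
- If $o_i=\varphi_i/(64v_i)$ and $v_i>4W_0/k$, use type II with $s\le v_i<2s$. Here $y_i\ge\mathbb P(P_i\ge\mu_i)\ge1/2$ and $\varphi_i\le v_i<2s\le4e_i$.
- If the second entry of (2) is smallest, use type III.
- If the third entry is smallest, use type IV at the item's level.

In each case the gauge covers the item, so $H_i<8\sqrt{y_ie_i}$ at $X^t$. The minimum of these two functions equals $H_i$ near $X^t$ and is at most $H_i$ at $X^{t+1}$. Its gap is therefore at least $\mathrm{Gap}(H_i)$. By Lemma 13,
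$$\frac{I_i}{\omega_i}J_i-\kappa\,\mathrm{Gap}(H_i)\le\frac{21\,I_i\,\varphi_i^{3/2}}{\kappa\,\omega_i^2}.$$
The right side has conditional mean at most $42\varphi_i^{3/2}/(\kappa o_i)$.

For types I, II and III, $o_i\gtrsim T\varphi_i/\kappa^2$. Covered items satisfy $\sum\sqrt{\varphi_i}\le\sum\sqrt{8y_ie_i}\le\sqrt{8|A|\,\|f\|_1}$. Over $T$ rounds, such a gauge is thus charged $\lesssim\kappa\sqrt{|A|\,\|f\|_1}$, a quantity already summed above.

For type IV, $|B_s|\le2N(s)$. So level $s$ is charged, per round, at most a constant times
$$\frac{sM_s}{b\kappa}\sum_{i\in B_s}\sqrt{\varphi_i}\le\sqrt2\,b\,\Big(\frac{M_s}{\widehat W(s)}\Big)^{3/2}.$$
By Lemma 4 these charges sum to $\lesssim b$. Since $bT=V^{1/3}T^{2/3}$, the theorem follows. ∎

### B.6 Proof of the Upper Bound in Theorem 1

If $T\le m/k$, every strategy has regret at most $TW_0=\rho_1$. Otherwise $F+W_0\sqrt{Tm/k}\le2\rho_1$.

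If $\rho_2=TW_k$, take $p=k$ and $\ell=1$. Otherwise take the minimizers $\ell$ of $\rho_2$ and $p$ of $\rho_3$. Form $w'$ by replacing $w_{p+1},\dots,w_m$ with their median $w_\mu$, where $\mu=p+\lceil(m-p)/2\rceil$. This changes any regret by at most $2TW_p$.

The new weights have the same $\Gamma$. They satisfy $W_a'\le W_a+W_p\le2W_a$ for $a<p$, and $W_a'=0$ for $a\ge p$. So $V'\le4V_p$.

The only difference $d_n$ that grows is $d_p$, and it grows by $\sum_{p<n<\mu}d_n$. These cuts have $\nu_n\ge\nu_p/2$. The function $\nu\mapsto\nu\min\{T,\sqrt{T\log(em/\nu)}\}$ is increasing on $(0,m]$, and it at most doubles when $\nu$ doubles. Hence $F'\le2F$.

If $w'$ is constant, its regret is zero. Otherwise apply Theorem 5 to $w'$. In both cases the regret under $w$ is $\lesssim\rho$. ∎

## Appendix C. Particular Measures

**Proof of Corollary 6.** We have $V>0$ exactly when $w_k,\dots,w_m$ take at least three values. For large $T$, $\rho_3=V^{1/3}T^{2/3}$ and $\rho_1$ has order $\sqrt T$. Taking $\ell=1$ shows that $\rho_2=O(\sqrt T)$. Now apply Theorem 1. ∎

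**Proof of Corollary 7.** For each measure we give $\zeta\lesssim W_k$, an index $a\in[k,m/2]$ and $\ell_0\in[k]$ with the following properties.

1. $V\le\zeta mW_k^2$.
2. $\Gamma(\ell)\lesssim\zeta\ell$ for $\ell\le\ell_0$, and $W_k/\sqrt{\ell_0}\lesssim W_0/\sqrt k$.
3. $W_0^\circ\asymp W_0$, $W_a^\circ\asymp W_k$ and $u_{a+1}\asymp\zeta$.

Take $\ell=\min\{\ell_0,\lceil(mW_k^2/(\zeta^2T))^{1/3}\rceil\}$ and recall that $\Gamma(1)=0$. Properties 1 and 2 give
$$\rho\lesssim\rho_1+(\zeta mW_k^2)^{1/3}T^{2/3}.$$
Property 3 and Theorem 2 give a matching oblivious lower bound, because $TW_k\gtrsim\zeta m$.

| Measure | $W_0\asymp$ | $W_k\asymp$ | $\zeta$ | $a+1$ | $\ell_0$ |
|---|---|---|---|---|---|
| DCG@$n$ | $nw_n$ | $(n-k)w_n$ | $w_k-w_n$ | $k+\lceil\frac{n-k}2\rceil$ | $\lceil\frac12\min(k,n-k)\rceil$ |
| $e^{-j/L}$ | $L$ | $Le^{-k/L}$ | $w_k$ | $k+\lceil L\rceil$ | $\min(k,\lceil L\rceil)$ |
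| $\alpha<1$ | $m^{1-\alpha}$ | $m^{1-\alpha}$ | $w_k$ | $2k$ | $\lceil k/2\rceil$ |
| $\alpha>1$ | $1$ | $k^{1-\alpha}$ | $w_k$ | $2k$ | $\lceil k/2\rceil$ |

For DCG@$n$ and $a<n$, we have $W_a=\sum_{a<j\le n}w_j\asymp(n-a)w_n$, and the single cut $n$ contributes $(n-a)w_n$. Also $W_n=0$. The differences $d_j\asymp1/(j\log^2(1+j))$ decrease for $j<n$, which gives the claims about $u_{a+1}$ and $\Gamma$.

In the other rows, bound the widths above by $\sum_{j>a}w_j$. Matching windows have scale $\nu\asymp L$ for the geometric weights and $\nu\asymp m$ for $\alpha<1$. For $\alpha>1$, take $\nu=1$ for $W_0^\circ$ and $\nu\asymp k$ for $W_a^\circ$. Summing the series in $\rho_1$ gives $C_1\sqrt T$. ∎

The pairwise-loss bound follows from the same upper estimate, with $\zeta=m$, $\ell_0=k$ and $W_k\le W_0\le m^2$.

**Proof of Corollary 8.** Here $V=0$, $W_k=W_k^\circ=k$ and $\rho_1\lesssim m\sqrt T$. With $x=\ell/k$ and $\ell\ge2$, the bracket in $\rho_2$ is $\asymp m(Tx^{1+\beta}+\sqrt{T/x})$. This is smallest, up to constants, at $x=T^{-1/(3+2\beta)}\in[1/m,1]$.

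Rounding $kx$ up to an integer changes only constants. The choice $\ell=1$ gives $\asymp m^{3/2}\sqrt T$, which is no smaller in the stated range. Hence $\rho_2\asymp mT^{(2+\beta)/(3+2\beta)}$, and Theorems 1 and 2 complete the proof. ∎
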